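# Sampling-Based Level Method with Decision Diagrams for Computing Wardrop Equilibrium in Sublinearly Many Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakamura, Sakaue, and Yasuda compute an ϵ-approximate Wardrop equilibrium of a combinatorial congestion game with $n$ resources in $O(\mathrm{poly}(n)/\epsilon)$ iterations, each of which sweeps once over zero-suppressed binary decision diagrams (ZDDs) of the strategy sets. Cutting-plane methods lower the count to $\tilde O(n)$, which is nearly optimal for methods that collect one best response per iteration. In this paper, we go below this barrier by drawing many random strategies from each sweep. If every population has at most $2^h$ strategies, we prove that $\tilde O(h\sqrt n+h^2)$ sweeps suffice, with polylogarithmic dependence on $1/\epsilon$ and without any assumption on strong convexity or pyramidal width. For strategies of polylogarithmic size, this is $\tilde O(\sqrt n)$. We also prove the bound $\tilde O(h^{2/3}(kL/\epsilon)^{1/3})$ for $L$-Lipschitz costs and strategies of size at most $k$, which improves the exponent $1/2$ of accelerated methods to $1/3$.

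## 1 Introduction

In a combinatorial congestion game, each player picks a subset of $n$ resources, such as a path or a Steiner tree, and resources become more expensive as their load grows. Even a best response can be NP-hard to find. Nakamura, Sakaue, and Yasuda (2020) therefore store the strategy sets as ZDDs and run the fully corrective Frank–Wolfe algorithm, obtaining each best response by dynamic programming (DP). Their main theorem bounds the number of iterations by $O(\mathrm{poly}(n)/\epsilon)$. The bound becomes $O(\mathrm{poly}(n)\log\epsilon^{-1})$ if the objective is strongly convex and the pyramidal width is inverse polynomial.

A ZDD can be far larger than $n$, so the main cost is the number of times it is traversed, which we call the number of *sweeps*. Two examples motivate our results.

**Parallel Links.** Suppose that each strategy is one of $n$ links, whose cost equals its load. If $\epsilon<1/n$, an ϵ-approximate equilibrium uses every link. Hence a method that finds one new strategy per iteration needs $\Omega(n)$ iterations, however it chooses its queries.

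**Hop-limited Budgeted Routing.** Suppose that strategies are paths with at most $k$ edges that satisfy budget constraints. There may be $n^{\Theta(k)}$ of them, too many to list. However, the logarithm of their number is only $O(k\log n)$, and this is the quantity that enters our bounds.

### 1.1 Our Contribution

Let every population have at most $2^h$ strategies, each of size at most $k$; we may take $h\le\lceil k\log_2(n+1)\rceil$. As in the general case of Nakamura, Sakaue, and Yasuda (2020), we assume only that the costs are non-decreasing and $L$-Lipschitz. Our algorithms are randomized.

- We compute an ϵ-approximate Wardrop equilibrium in $\tilde O(h^{2/3}(kL/\epsilon)^{1/3})$ sweeps (Theorem 1).
- We compute one in $\tilde O(h\sqrt n+h^2)$ sweeps (Theorem 2). This is our main result. The accuracy, the Lipschitz constant, and the populations enter only through logarithms.

| Method | Sweeps |
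|---|---|
| Fully corrective Frank–Wolfe | $O(\mathrm{poly}(n)/\epsilon)$ |
| Softmin smoothing with acceleration | $\tilde O((hkL/\epsilon)^{1/2})$ |
| Cutting planes on the dual | $\tilde O(n)$ |
| Theorem 1 | $\tilde O(h^{2/3}(kL/\epsilon)^{1/3})$ |
| Theorem 2 | $\tilde O(h\sqrt n+h^2)$ |

Theorem 2 improves polynomially on cutting planes when $h\le n^{1/2-\Omega(1)}$, and quadratically when $h=n^{o(1)}$. Theorem 1 improves on all the earlier rows when $h\ll kL/\epsilon\ll n^3/h^2$, a non-empty range whenever $h\ll n$. We obtain no improvement when $h=\Theta(n)$.

Like the fully corrective algorithm, our methods solve convex programs over the strategies found so far. The number and size of these programs are polynomial and do not depend on the ZDD size. We treat them as solved exactly and do not analyze bit complexity.

### 1.2 Related Work

Sakaue and Nakamura (2021) replaced best responses by softmin computations on ZDDs and obtained a potential error of order $1/T^2$ after $T$ iterations. The second row of the table is the form this rate takes under the smoothing of Nesterov (2005). The third row follows by applying the cutting-plane method of Lee, Sidford, and Wong (2015) to the $n$-dimensional dual, with primal recovery as in (Nemirovski, Onn, and Rothblum 2010). Halbey, Welzel, and Pokutta (2026) use $\tilde O(n^2)$ linear minimizations with only first-order access to the objective.

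For linear programs whose constraints are listed explicitly, Lee and Sidford (2014) need $\tilde O(\sqrt n)$ iterations. Their method keeps a weight for every constraint, which here would mean one for every strategy. Solving a large program through reweighted samples goes back to Clarkson (1995).

We build on several known ideas. Our iteration is an accelerated level method (Lan 2015). The exponent in Theorem 1 is that of ball-oracle acceleration (Carmon et al. 2020), and Carmon et al. (2021) implemented such an oracle by sampling from a softmax distribution. Theorem 1 adapts this approach to implicit strategy sets and to the Wardrop condition. Bubeck et al. (2020) bounded the movement of Steiner points of nested sets. Martínez-Rubio and Guzmán (2026), Martínez-Rubio et al. (2026), and Loginov et al. (2026) turned such bounds into faster level methods on fixed domains, such as the $\ell_1$ ball. Our rescaling uses the optimality conditions of John (1948) and matrix multiplicative weights (Arora and Kale 2007).

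The main new step is to learn, within the same number of sweeps, a norm in which the dual level set has small Gaussian width and all of the exponentially many strategies are well scaled.

## 2 Background

### 2.1 Problem Settings

Population $p\in[r]$ has mass $m_p>0$ and a non-empty strategy set $\mathcal S_p\subseteq2^{[n]}$, where $\sum_pm_p=1$. Let $k,h\ge1$ be integers, both at most $n$, with $|S|\le k$ for all strategies and $|\mathcal S_p|\le2^h$. A profile consists of a distribution on each $\mathcal S_p$, and its load is $y=\sum_pm_p\mathbb E[\mathbf 1_S]$.

The costs $c_i:[0,1]\to\mathbb R$ are non-decreasing and $L$-Lipschitz. We write $c(y)=(c_i(y_i))_i$ and $x(S)=\sum_{i\in S}x_i$, so strategy $S$ costs $c(y)(S)$. A profile is an *ϵ-approximate Wardrop equilibrium* if every strategy in use costs at most ϵ more than any other strategy of its population. Exact equilibria are the minimizers of $\Phi(y)=\sum_i\int_0^{y_i}c_i$. We assume $\epsilon\le kL$, since otherwise best responses to $c(0)$ suffice.

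**Cost Model.** Let $|\mathsf Z|$ be the total size of the given ZDDs. A *sweep* is $O(|\mathsf Z|)$ real operations, including $\exp$ and $\log$. A *master problem* is an explicit convex program that involves only the potential, or its conjugate, and previously sampled strategies. The *overhead* of an algorithm bounds the number and size of its master problems and the number of its other operations.

For a failure probability $\eta\in(0,1)$, put $\underline m=\min_pm_p$ and $N=4nkL/(\epsilon\underline m\eta)$. The notation $\tilde O$ hides powers of $\log N$. Each random estimate below fails with probability at most $\eta_0=N^{-C}$, where $C$ is a large constant. There are polynomially many estimates, so all of them hold with probability at least $1-\eta$. The proofs assume that they do.

**Dual Problem.** Let $X=\prod_i[c_i(0),c_i(1)]$ and $\Phi^*(x)=\max_{y\in[0,1]^n}\{x\cdot y-\Phi(y)\}$. Since $y\in\partial\Phi^*(c(y))$, the function $\Phi^*$ is $1/L$-strongly convex on $X$. For a *working set* $W=(W_p)_p$ with $\emptyset\ne W_p\subseteq\mathcal S_p$, define
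$$D_W(x)=\Phi^*(x)-\sum_pm_p\min_{S\in W_p}x(S),\qquad d_W=\min_{x\in X}D_W(x).$$
If $y$ is an equilibrium load of the game restricted to $W$, then $D_W(x)\ge-\Phi(y)$ for all $x$, with equality at $x=c(y)$. Thus $-d_W$ is the minimum potential of the restricted game, and $d_W$ is non-decreasing in $W$. For the full game we write $D$ and $d^*$.

A pair $(x,\tau)\in X\times\mathbb R^r$ has *value* $V(x,\tau)=\Phi^*(x)-\sum_pm_p\tau_p$ and *slacks* $s(S)=x(S)-\tau_p$ for $S\in\mathcal S_p$. If its slacks are non-negative on $W$, then $D_W(x)\le V(x,\tau)$.

Suppose that $W$ consists of one best response to $c(0)$ per population, with load $y$. Then
$$D(c(0))-d_W=\Phi(y)-c(0)\cdot y\le kL/2.\tag{1}$$

**Lemma 1.** *Let $u=\min\{\underline m,\epsilon/(2kL)\}$. If $d^*-d_W\le\epsilon u/2$, then every equilibrium of the game restricted to $W$ is an ϵ-approximate Wardrop equilibrium.*

*Proof.* Otherwise some population has a strategy that is cheaper by more than ϵ than those it uses. Move mass $u$ of this population, proportionally, to that strategy. The potential changes by less than $-u\epsilon+kLu^2\le-u\epsilon/2$, a contradiction. □

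### 2.2 Steiner Points

Let $g$ denote a standard Gaussian vector in $\mathbb R^n$. For a non-empty compact convex set $K$, put $\varphi_K(g)=\max_{z\in K}g\cdot z$. The *Gaussian width* of $K$ is $w(K)=\mathbb E\varphi_K(g)$. We have $\operatorname{diam}K\le3w(K)$, and linear contractions do not increase $w$. The *Steiner point* is
$$\operatorname{st}(K)=\mathbb E\big[\operatorname{argmax}_{z\in K}g\cdot z\big]=\mathbb E[g\,\varphi_K(g)],$$
where the second equality is Gaussian integration by parts. We use the following form of the estimate of Bubeck et al. (2020).

**Lemma 2.** *If $K'\subseteq K$, $w(K)\le\omega$, and $\omega\ge1$, then*
$$\|\operatorname{st}(K)-\operatorname{st}(K')\|\le\chi\,(w(K)-w(K'))+1,\qquad \chi=2\sqrt{\log(3\omega(n+2))}.$$

*Proof.* The function $f=\varphi_K-\varphi_{K'}$ satisfies $0\le f(g)\le3\omega\|g\|$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
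$$\mathbb E[(g\cdot v)f]\le\chi\,\mathbb Ef+3\omega\,\mathbb E\big[\|g\|^2\mathbf 1_{g\cdot v>\chi}\big]\le\chi\,\mathbb Ef+3\omega(n+2)e^{-\chi^2/4}.\qquad\square$$

### 2.3 Zero-suppressed Binary Decision Diagrams

After its 0-terminal is deleted, the ZDD of $\mathcal S_p$ (Minato 1993) is a DAG with out-degree at most two and depth at most $n$. Its paths from the root to the terminal $\top$ correspond bijectively to the strategies, and a strategy is read off from the labels of the 1-arcs.

We first make this DAG shallow by the standard heavy-path technique. At each non-terminal node, call one arc *heavy*, choosing an arc whose head has the most paths to $\top$. Call the other arc, if any, *light*. A light arc at least halves the number of remaining paths, so a path has at most $h$ light arcs.

Let $j_0=\lceil\log_2(n+1)\rceil$, and create nodes $(v,j)$ for $0\le j\le j_0$. For $j\ge1$, node $(v,j)$ has an unlabeled arc to $(v,j-1)$. If following $2^{j-1}$ heavy arcs from $v$ leads to a node $v'$, it also has an arc to $(v',j-1)$, labeled by the resources collected on the way. A light arc from $v$ to $v'$ becomes an arc from $(v,0)$ to $(v',j_0)$ with the same label. The source is $(\text{root},j_0)$ and the sink is $(\top,0)$. We delete everything that lies on no source–sink path, and call the result $G_p$.

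By uniqueness of binary expansions, the source–sink paths of $G_p$ correspond bijectively to $\mathcal S_p$. We call them simply *paths* and identify them with strategies. An *item* is a node or an arc. Each path has at most
$$\ell=2(h+1)(j_0+1)$$
items. The graphs $G_p$ have total size $O(j_0|\mathsf Z|)$. A linear function can be evaluated on all their labels in $O(j_0)$ sweeps by doubling.

**Lemma 3.** *Let $x\in\mathbb R^n$.*

*(a) If every arc of a path $S$ lies on a path whose $x$-cost exceeds the minimum by at most $t$, then $x(S)$ exceeds the minimum by at most $\ell t$.*

*(b) Let $G\subseteq G_p$ be a union of paths, and draw a path $S'$ of $G$ with probability proportional to $e^{-x(S')}$. For an item $a$ of $G$, let $y_a=\mathbb E[\mathbf 1_{S'}\mid a\text{ lies on }S']$. Then every path $S$ of $G$ satisfies*
$$\mathbf 1_S=\sum_{\text{arcs }a\text{ of }S}y_a-\sum_{\text{internal nodes }a\text{ of }S}y_a .$$

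*Proof.* (a) Reduce the arc costs by the distances to the sink. The reduced costs are non-negative, and along any path they sum to its excess over the minimum. Hence each arc of $S$ has reduced cost at most $t$.

(b) Let $y_v^-$ and $y_v^+$ be the mean label vectors of the parts of $S'$ before and after $v$, given that $S'$ visits $v$. The weights are products over arcs. Therefore $y_v=y_v^-+y_v^+$, and an arc $a=(v,v')$ with label $l$ has $y_a=y_v^-+\mathbf 1_l+y_{v'}^+$. The sum telescopes, since $y^-$ vanishes at the source and $y^+$ at the sink. □

## 3 Proposed Method

We minimize a smoothed version of $D$. Samples drawn at one point describe the smoothed function on a whole ball around it (Section 3.1). A level method then either makes a step inside this ball or moves its center a long way, and the latter cannot happen often. With the Euclidean norm this gives Theorem 1 (Section 3.2). Sections 3.3 and 3.4 maintain a better norm, and Section 3.5 derives Theorem 2.

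### 3.1 Sampling with ZDDs

Give each path of a subgraph of $G_p$ the weight $e^{-x(S)/\theta}$. A forward and a backward DP compute, for all items at once, the total weight of the paths through the item and the weighted mean of one given linear function over these paths. With prefix sums stored, a random path can then be drawn in $\mathrm{poly}(n)$ time, also conditionally on passing through a given item.

To estimate log-partition functions from samples, we truncate the exponential. Let $\psi(t)=e^t-1$ for $t\le1$ and $\psi(t)=et-1$ for $t>1$. For a distribution $q$ on a finite set and a function $v$ on that set, define
$$\mathcal T_q(v)=\min_{\kappa\in\mathbb R}\{\kappa+\mathbb E_q\psi(v-\kappa)\}.$$
This is an optimized certainty equivalent (Ben-Tal and Teboulle 2007). It is convex and monotone in $v$, and $\mathcal T_q(v+t)=\mathcal T_q(v)+t$ for constants $t$. Writing $\operatorname{osc}v=\max v-\min v$, we have
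$$\mathcal T_q(v)\le\log\mathbb E_qe^v,\quad\text{with equality if }\operatorname{osc}v\le1.\tag{2}$$
Indeed, $\kappa=\log\mathbb E_qe^v$ gives the inequality, and this $\kappa$ is stationary if $\operatorname{osc}v\le1$.

**Lemma 4.** *Let $q$ be a distribution on a finite subset of $\mathbb R^n$, and let $\hat q$ be the empirical distribution of $\mathrm{poly}(n,1/\xi,\log(1/\eta_0))$ samples. With probability at least $1-\eta_0$,*
$$|\mathcal T_{\hat q}(v)-\mathcal T_q(v)|\le\xi\operatorname{osc}v$$
*holds simultaneously for all $v(u)=\|Eu-o\|+f\cdot u$, where $E\in\mathbb R^{n\times n}$ and $o,f\in\mathbb R^n$.*

*Proof.* Each set $\{v>t\}$ is the union of $\{f\cdot u>t\}$ and $\{\|Eu-o\|^2>(t-f\cdot u)^2\}$. These sets form a class of VC dimension $O(n^2)$. By uniform convergence (Vapnik and Chervonenkis 1971), their probabilities under $q$ and $\hat q$ all differ by at most $\xi/e$. Since $\psi$ is increasing and $e$-Lipschitz, integrating over $t$ shows that the two expectations of $\psi(v-\kappa)$ differ by at most $\xi\operatorname{osc}v$ for every $\kappa$. □

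### 3.2 Level Method in the Euclidean Norm

**Theorem 1.** *With probability at least $1-\eta$, an ϵ-approximate Wardrop equilibrium can be computed with $\tilde O(h^{2/3}(kL/\epsilon)^{1/3})$ sweeps and $\mathrm{poly}(N)$ overhead.*

*Proof.* For a temperature $\theta>0$, let
$$A_p(x)=\theta\log\sum_{S\in\mathcal S_p}e^{-x(S)/\theta},\qquad F_\theta=\Phi^*+\sum_pm_pA_p .$$
Then $D\le F_{\theta/2}\le F_\theta\le D+\theta h$. Let $y(x)$ be the load of the *Gibbs profile* at $x$, in which $S$ has probability proportional to $e^{-x(S)/\theta}$.

The profile that minimizes $\Phi$ minus $\theta$ times the mass-weighted entropy is the Gibbs profile at its own cost vector $x_\theta$. Thus $x_\theta=c(y(x_\theta))\in X$ and $0\in\partial F_\theta(x_\theta)$. We call $F_\theta(x)-F_\theta(x_\theta)$ the *gap* of $x\in X$. It is at least $\|x-x_\theta\|^2/(2L)$.

*Reducing the gap.* Suppose that the gap of $x$ is at most $\Gamma$. We reduce this bound to $3\Gamma/4$. Set
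$$\lambda=F_\theta(x)-\Gamma/2,\qquad\beta=\min\{1,(\theta^2/(kL\Gamma))^{1/3}\},\qquad\mu=\theta/(\beta\sqrt{2k}),$$
and start with $z=x$ and $Q=X$.

In each step, draw samples $\hat q_p$ from the Gibbs profile at $\tilde x=(1-\beta)x+\beta z$, using Lemma 4 with $\xi=\Gamma/(32kL)$. Define the convex function
$$B(z')=\Phi^*((1-\beta)x+\beta z')+\sum_pm_p\Big[A_p(\tilde x)+\theta\,\mathcal T_{\hat q_p}\big(S\mapsto-\tfrac\beta\theta(z'-z)(S)\big)\Big].$$
By (2) and Lemma 4, the difference $B(z')-F_\theta((1-\beta)x+\beta z')$ is at most $\beta\Gamma/16$ on $X$. It is at least $-\beta\Gamma/16$ if also $\|z'-z\|\le\mu$.

Intersect $Q$ with $\{B\le(1-\beta)F_\theta(x)+\beta\lambda+\beta\Gamma/16\}$, and let $z'$ be the Euclidean projection of $z$ onto $Q$. If $\|z'-z\|\le\mu$, *accept* the step and set $x\leftarrow(1-\beta)x+\beta z'$. In either case set $z\leftarrow z'$.

Assume first that $F_\theta(x_\theta)\le\lambda$. By convexity, $x_\theta$ stays in $Q$. Hence $\|z-x_\theta\|^2$, initially at most $2L\Gamma$, never increases, and it drops by at least $\mu^2$ at each rejected step. An accepted step replaces $F_\theta(x)-\lambda$ by at most $(1-\beta)(F_\theta(x)-\lambda)+\beta\Gamma/8$. After $\lceil2/\beta\rceil$ accepted steps we have $F_\theta(x)\le\lambda+\Gamma/4$, so the gap is at most $3\Gamma/4$. The number of steps is at most
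$$\lceil2/\beta\rceil+2L\Gamma/\mu^2=O\big(1+(kL\Gamma/\theta^2)^{1/3}\big).$$

If instead $F_\theta(x_\theta)>\lambda$, the initial gap is already below $\Gamma/2$. To cover both cases, we also stop if $Q$ becomes empty or the step bound is reached, and we return the better of the initial and final points.

*Lowering the temperature.* Start with $\theta=kL/h$ and $x=c(0)$. By (1), the gap is at most $4\theta h$. A constant number of reductions brings it to $\theta h$. After $\theta$ is halved, the gap is again at most $4\theta h$. We continue until
$$\theta\le\frac{\epsilon}{2(h+\log(1/\eta_0))}.$$
Then $O(\log N)$ further reductions give $\|x-x_\theta\|\le\zeta:=\theta\epsilon/(48k^2L)$. Each of the $O(\log N)$ reductions takes $O(1+(kLh/\theta)^{1/3})=\tilde O((kLh^2/\epsilon)^{1/3})$ steps.

*Output.* Draw $\tilde O((kL/\epsilon)^2)$ strategies per population from the Gibbs profile at $x$, and output the empirical profile. By Hoeffding's inequality, its load $\hat y$ satisfies $\|\hat y-y(x)\|_\infty\le\epsilon/(12kL)$. We also have
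$$\|y(x)-y(x_\theta)\|_\infty\le e^{2k\zeta/\theta}-1\le\epsilon/(12kL),\qquad\zeta\le\epsilon/(12k).$$
Hence $\|c(\hat y)-x\|_\infty\le\epsilon/(4k)$. A sample exceeds the minimum $x$-cost by more than $\epsilon/2$ with probability at most $2^he^{-\epsilon/(2\theta)}\le\eta_0$. So every sampled strategy is within ϵ of a best response under $c(\hat y)$. □

### 3.3 Level Method with Offsets

We now turn to high accuracy. First delete from $G_p$ every item that lies on no path of $c(0)$-cost within $kL$ of the minimum. A strategy removed in this way is never a best response, so it suffices to solve the remaining game. By Lemma 3(a), for $x\in X$ any two remaining paths of $G_p$ differ in $x$-cost by at most $(\ell+1)kL$.

We use the parameters
$$H=2\big(h+\log\ell+\log\tfrac1{\eta_0}\big),\qquad\rho=2^8R^{3/2},\qquad\Lambda=4\rho\Big(1+\sqrt{2\log\tfrac1{\eta_0}}\Big),$$
$$\mu=\max\Big\{\Lambda,\sqrt{\tfrac{\omega}{\ell H}}\Big\},\qquad\beta=\frac1{64\mu\ell H},\qquad\xi=\min\Big\{\frac1{512\omega\ell},\frac{\beta H}4\Big\},\qquad T=\lceil3/\beta\rceil .$$
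Here $R=O(\log(n+1))$ and $\omega=\tilde O(n)$, with $\omega\ge n$, are fixed in Section 3.4.

**Certificates.** Given a pair $(x^0,\tau^0)$ with slacks $s^0$, let $G_p(\sigma)$ be the union of the paths of $G_p$ with $s^0(S)\le\sigma$. This subgraph may contain further paths. A *$\Gamma$-certificate* consists of $(x^0,\tau^0)$, a working set $W$, and an invertible matrix $M$ such that, with $u_S=M\mathbf 1_S$:

- **(C1)** All slacks $s^0(S)$ are non-negative, and $V(x^0,\tau^0)\le d_W+\Gamma$.
- **(C2)** For all $p$ and $\sigma\ge\Gamma$, any two paths of $G_p(\sigma)$ satisfy $\|u_S-u_{S'}\|\le\ell\sigma$.
- **(C3)** The set $K=\{x\in X:D_W(x)\le d_W+2\Gamma\}$ satisfies $w(M^{-\top}K)\le\omega$.

Since $x(S)=(M^{-\top}x)\cdot u_S$, condition (C2) makes samples accurate on a ball in the coordinates $M^{-\top}x$. Condition (C3) limits how far Steiner points travel in these coordinates.

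A *phase* turns a $\Gamma$-certificate into a $\Gamma/2$-certificate. During a phase, $x^0,\tau^0,M,K$ are frozen while $W$ grows. By (C1), $x^0\in K$, and $d_W$ increases by at most $\Gamma$ in total.

**Blocks and Offsets.** By (C1), the smallest slack of population $p$ is at most $\Gamma/m_p$. Let $J$ be the least integer with $2^J\Gamma\ge\Gamma/\underline m+(\ell+1)kL$, so that all slacks are at most $2^J\Gamma$. We will always have $J=O(\log N)$. The *scales* are $\sigma=2^j\Gamma$ for $0\le j\le J$, and a *block* is a pair $(p,\sigma)$ whose graph $G_p(\sigma)$ is non-empty.

Each block has the temperature $\theta=\sigma/(32H)$ and its own *offset* $b_a\ge0$ for each of its items $a$. Define
$$A_{p,\sigma}(x,b)=\theta\log\sum_{(S,a)}e^{(b_a-x(S))/\theta}-\theta H,\qquad F(x,b)=\Phi^*(x)+\sum_pm_p\max_\sigma A_{p,\sigma}(x,b).$$
The sum runs over the paths $S$ of the block and the items $a$ of $S$. Its normalized terms form the *Gibbs distribution* of the block at $(x,b)$. We drop the subscripts when the block is clear. The function $A$ is convex, and the sum has at most $\ell2^h\le e^{H/2}$ terms. Therefore
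$$A(0,0)\le-\theta H/2,\qquad A(x,b)\le\max_{(S,a)}\{b_a-x(S)\}\le A(x,b)+\sigma/32.\tag{3}$$

The offsets serve to renew (C2) for a larger matrix. An item whose mean strategy lies far from the mean of its block accumulates a large offset, which forces a large slack on every path through it.

**Admissible Matrices.** A matrix $E$ is *$\lambda$-admissible* if some pair $(z,\tau)\in X\times\mathbb R^r$ with $V(z,\tau)\le\lambda$ has slacks satisfying
$$2\Lambda\|E(u_S-u_{S'})\|\le s(S)+s(S')\qquad(p\in[r],\ S,S'\in W_p).\tag{4}$$
Taking $S=S'$ shows that these slacks are non-negative on $W$.

Algorithm 1 receives the level $\lambda=d_W+\Gamma/8$ and a non-empty compact convex set $\mathcal E\subseteq\{E:0\preceq E\preceq I\}$. It uses the convex model
$$B(z',E)=\Phi^*((1-\beta)x+\beta z')+\sum_pm_p\max_\sigma\Big\{A(\tilde x,\tilde b)+\frac{\beta\theta H}4+\theta\min_{o\in\mathbb R^n}\mathcal T_{\hat q}(v)\Big\},\tag{5}$$
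where $\hat q$ is the sample of the block and
$$v(S)=\tfrac\beta\theta\big[\Lambda\|Eu_S-o\|-(z'-z)(S)\big].$$

**Algorithm 1** Level$(\mathcal E,\lambda)$

1. Set $x=z=x^0$, $b=0$, $Q=K\times\mathcal E$, and $t=0$.
2. Set $\tilde x=(1-\beta)x+\beta z$ and $\tilde b=(1-\beta)b$. In each block, sample paths from the Gibbs distribution $q$ at $(\tilde x,\tilde b)$ as in Lemma 4. Add them to $W$.
3. Intersect $Q$ with $\{B\le(1-\beta)F(x,b)+\beta\lambda\}$. If $Q=\emptyset$, **fail**.
4. Choose $(z',E)\in Q$ such that $M^{-\top}z'$ is within distance 1 of the Steiner point of $\{M^{-\top}z'':(z'',E'')\in Q\}$.
5. If $\|M^{-\top}(z'-z)\|\le\mu$, accept the step:
   - Set $t\leftarrow t+1$, $E_t=E$, and $x\leftarrow(1-\beta)x+\beta z'$. Draw a fresh Gaussian vector $g$.
   - In each block, let $q'$ be the Gibbs distribution at $(x,\tilde b)$. With $u_a=\mathbb E_{q'}[u_S\mid a]$ and $\bar u=\mathbb E_{q'}u_S$, set $b_a=\tilde b_a+\min\{\theta,\ \beta\rho\,|g\cdot E(u_a-\bar u)|\}$.
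6. Set $z\leftarrow z'$. If $t<T$, go to Step 2.
7. **Succeed**, and return $x$, $\tau_p=-\max_\sigma A_{p,\sigma}(x,b)$, and $\bar E=\sum_t\pi_tE_t/\sum_t\pi_t$, where $\pi_t=\beta(1-\beta)^{T-t}$.

For Step 4, we average the maximizers over $Q$ of $g\cdot M^{-\top}z''$ for $\mathrm{poly}(\omega,\log N)$ independent vectors $g$. By Hoeffding's inequality this is accurate enough. Step 5 never forms the vectors $u_a$. It needs only the conditional means of the single linear function $S\mapsto g\cdot Eu_S$. Thus one pass through Steps 2–6 costs $\tilde O(1)$ sweeps.

**Lemma 5.** *Algorithm 1 uses $\tilde O(h\sqrt n+h^2)$ sweeps. If it fails, no matrix in $\mathcal E$ is $\lambda$-admissible for the enlarged $W$. If it succeeds, then $\bar E\in\mathcal E$, $V(x,\tau)\le\lambda+\Gamma/8$, and the slacks $s$ of $(x,\tau)$ have the following properties.*

*(a) Every strategy satisfies $s(S)\ge-(s^0(S)+\Gamma)/16$.*

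*(b) Let $S,S'$ be paths of block $(p,\sigma)$. If each of their items lies on a path of the block with $s$-slack at most $\bar s$, then $\|\bar E(u_S-u_{S'})\|\le\ell(16\bar s+\sigma)/\rho$.*

*Proof.* *Number of steps.* In any rejected step other than the first step of the run, the Steiner point moves by more than $\mu-2$. By Lemma 2, the width of the set in Step 4 drops by at least $(\mu-3)/\chi\ge\mu/(2\chi)$. By (C3), the number of steps is therefore at most
$$T+2+2\chi\omega/\mu=O\big(\ell H\Lambda+\chi\sqrt{\omega\ell H}\big)=\tilde O(h^2+h\sqrt n).$$

*Failure.* Suppose that $E^\circ\in\mathcal E$ is $\lambda$-admissible for the final $W$, with witness $(z^\circ,\tau^\circ)$ and slacks $s^\circ$. Then $D_W(z^\circ)\le\lambda$, so $z^\circ\in K$. We show that $(z^\circ,E^\circ)$ survives every cut.

Fix a step and a block. Put $o=E^\circ u_{S_p}$, where $S_p$ minimizes $s^\circ$ on $W_p$. By (4), $\Lambda\|E^\circ u_S-o\|\le s^\circ(S)$ for every sampled $S$. Hence $v(S)\le\frac\beta\theta(z(S)-\tau_p^\circ)$ on the sample.

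On the block, $x^0(\cdot)$ has oscillation at most $\ell\sigma$ by Lemma 3(a). The function $(z-x^0)(\cdot)$ has oscillation at most $3\omega\ell\sigma$ by (C2) and (C3). Thus $\xi\operatorname{osc}z(\cdot)\le\sigma/128=\theta H/4$. By Lemma 4, (2), and (3), the term in braces in (5) is at most
$$\begin{aligned}
&A(\tilde x,\tilde b)+\theta\log\mathbb E_qe^{\beta z(S)/\theta}+\tfrac{\beta\theta H}2-\beta\tau_p^\circ\\
&\qquad=A\big((1-\beta)x,(1-\beta)b\big)+\tfrac{\beta\theta H}2-\beta\tau_p^\circ\ \le\ (1-\beta)A(x,b)-\beta\tau_p^\circ .
\end{aligned}$$
Convexity of $\Phi^*$ now gives $B(z^\circ,E^\circ)\le(1-\beta)F(x,b)+\beta\lambda$. So $Q$ never becomes empty.

*Accepted steps.* Let an accepted step lead from $(x,b)$ to $(x',b')$. Fix a block, and let $o$ attain the minimum in (5). By (C2), $\operatorname{osc}v\le\beta(\Lambda+\mu)\ell\sigma/\theta\le1$. By Lemma 4, (2), and $\xi\le\beta H/4$, the term in braces is at least
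$$\begin{aligned}
A(\tilde x,\tilde b)+\theta\log\mathbb E_qe^v
&=A(x',\tilde b)+\theta\log\mathbb E_{q'}e^{\beta\Lambda\|Eu_S-o\|/\theta}\\
&\ge A(x',\tilde b)+\beta\Lambda\,\mathbb E_{q'}\|Eu_S-o\|.
\end{aligned}\tag{6}$$

The last term pays for the new offsets. Indeed, the function $g\mapsto\mathbb E_{q'}|g\cdot E(u_a-\bar u)|$ has mean and Lipschitz constant at most
$$\mathbb E_{q'}\|E(u_a-\bar u)\|\le\mathbb E_{q'}\|E(u_S-\bar u)\|\le2\,\mathbb E_{q'}\|Eu_S-o\|.$$
Using $e^t\le1+2t$ on $[0,1]$, then Gaussian concentration and the definition of $\Lambda$, we obtain
$$A(x',b')-A(x',\tilde b)=\theta\log\mathbb E_{q'}e^{(b'_a-\tilde b_a)/\theta}\le2\beta\rho\,\mathbb E_{q'}|g\cdot E(u_a-\bar u)|\le\beta\Lambda\,\mathbb E_{q'}\|Eu_S-o\|.$$
With (6), this yields $F(x',b')\le B(z',E)\le(1-\beta)F(x,b)+\beta\lambda$. Initially $F(x^0,0)\le D(x^0)\le\lambda+\Gamma$. At the end, therefore,
$$V(x,\tau)=F(x,b)\le\lambda+e^{-3}\Gamma\le\lambda+\Gamma/8.$$

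*Property (a).* By (3), every path $S$ of a block and every item $a$ of $S$ satisfy
$$0\le b_a\le s(S)+\sigma/32.\tag{7}$$
Each strategy is a path of a block with $\sigma\le\Gamma+2s^0(S)$, which gives (a).

*Property (b).* Fix a block and an item $a$. With superscript $t$ denoting the $t$th accepted step, put
$$\alpha_t=\pi_t\rho\,\|E_t(u_a^t-\bar u^t)\|.$$
This number is determined before the Gaussian vector of that step is drawn. The final offset is $b_a=\sum_t\delta_t$, where $\delta_t\in[0,\theta]$ is the increment of step $t$ multiplied by $(1-\beta)^{T-t}$.

We have $\beta\rho\|E_t(u_a^t-\bar u^t)\|\le\beta\rho\ell\sigma\le\theta$ and $\mathbb E\min\{1,|g_1|\}\ge1/2$. So $\delta_t$ has conditional mean at least $\alpha_t/2$. As $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\big(\sum_{t'\le t}(\alpha_{t'}/4-\delta_{t'})/\theta\big)$ is a supermartingale. Hence, except with probability $e^{-H}$,
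$$\textstyle\sum_t\alpha_t\le4(b_a+\theta H)=4(b_a+\sigma/32).\tag{8}$$
A block has at most $e^{H/2}$ items, so (8) holds for all of them except with probability $e^{-H/2}\le\eta_0$.

Under $q'$, the law of $S$ given $a$ does not depend on the offsets, so Lemma 3(b) applies. Its coefficients sum to one. It therefore expresses $u_S-\bar u^t$ as a signed sum of vectors $u_a^t-\bar u^t$ over at most $\ell$ items of $S$, and likewise for $S'$. Since $\sum_t\pi_t\ge1/2$, inequalities (7) and (8) give
$$\rho\|\bar E(u_S-u_{S'})\|\le2\cdot2\ell\cdot4\,(\bar s+\sigma/16)=\ell(16\bar s+\sigma).\qquad\square$$

### 3.4 Rescaling

Let Test$(\mathcal E)$ repeat Level$(\mathcal E,d_W+\Gamma/8)$ until a run succeeds, or until a run fails while raising $d_W$ by at most $\Gamma/16$. There are at most 16 repetitions in a whole phase. By Lemma 5, Test has two possible outcomes:

- It succeeds with a pair satisfying $V(x,\tau)\le d_W+\Gamma/4$.
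- It fails, and no matrix in $\mathcal E$ is $(d_W+\Gamma/16)$-admissible.

Test$(\{0\})$ always succeeds, because the zero matrix is $d_W$-admissible. After a failure we use the following lemma, which is proved in the appendix. Here $|W|=\sum_p|W_p|$.

**Lemma 6.** *Let $P$ be invertible. Let $E$ maximize $\log\det E$ over all $0\prec E\preceq I$ such that $EP$ is $(d_W+\Gamma/16)$-admissible. Then every non-empty compact convex $K'\subseteq\{x\in X:D_W(x)\le d_W+2\Gamma\}$ satisfies*
$$w\big((EPM)^{-\top}K'\big)\le w\big((PM)^{-\top}K'\big)+64\Lambda n\sqrt{2\log(2|W|^2)}.$$

Set $\alpha=2^{-11}$, $\gamma=2\log(n+1)/\alpha$, and $R=2+\lceil32(\gamma+\log n)/\alpha^2\rceil$. Over the $O(\log N)$ phases, $|W|$ stays bounded by $\mathrm{poly}(n,r,\omega,\log N)$. We can therefore fix $\omega=\tilde O(n)$ so that, throughout,
$$\omega\ge64R\Lambda n\sqrt{2\log(2|W|^2)}.\tag{9}$$

**Algorithm 2** Phase

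1. Set $P=I$ and call Test$(\{0\})$. Denote the outputs of the successful tests of this phase by $(x^j,\tau^j,\bar E_j)$, $j=1,2,\dots$
2. While $\Delta=P^\top P-\sum_j\bar E_j^2$ has an eigenvalue larger than $\alpha$:
   - Set $Y=e^{\gamma\Delta}/\operatorname{tr}e^{\gamma\Delta}$ and $\mathcal E=\{0\preceq E\preceq I:\langle Y,E\rangle\ge\alpha/4\}$.
   - Call Test$(\mathcal E)$. If it fails, set $P\leftarrow EP$ with $E$ from Lemma 6.
3. Return the current $W$, the matrix $M^+=2PM$, and
$$(x^+,\tau^+)=\tfrac18(x^0,\tau^0-\Gamma\mathbf 1)+\tfrac78\operatorname{avg}_{j\ge1}(x^j,\tau^j).$$

**Lemma 7.** *Algorithm 2 makes at most $R$ tests and returns a $\Gamma/2$-certificate.*

*Proof.* *Number of tests.* The entropy of $Y$ is at most $\log n$. Hence, inside the loop,
$$\langle Y,P^\top P\rangle\ge\langle Y,\Delta\rangle\ge\lambda_{\max}(\Delta)-(\log n)/\gamma\ge\alpha/2.$$
We claim that each iteration subtracts from $\Delta$ a matrix $0\preceq\Delta'\preceq I$ with $\langle Y,\Delta'\rangle\ge\alpha^2/16$.

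After a success, $\Delta'=\bar E^2$, and $\langle Y,\bar E^2\rangle\ge\langle Y,\bar E\rangle^2\ge\alpha^2/16$. After a failure, $P'=EP$ is $(d_W+\Gamma/16)$-admissible and $P'^\top P'\preceq P^\top P\preceq I$. Since $\|P'^\top P'u\|\le\|P'u\|$, the matrix $P'^\top P'$ is admissible at the same level, so it is not in $\mathcal E$. Thus $\Delta'=P^\top P-P'^\top P'$ satisfies $\langle Y,\Delta'\rangle\ge\alpha/4$. This proves the claim.

By the Golden–Thompson inequality and $e^{-\gamma\Delta'}\preceq I-\Delta'/2$,
$$\operatorname{tr}e^{\gamma(\Delta-\Delta')}\le\operatorname{tr}\big(e^{\gamma\Delta}e^{-\gamma\Delta'}\big)\le(1-\alpha^2/32)\operatorname{tr}e^{\gamma\Delta}.$$
The trace starts at $ne^\gamma$ and exceeds 1 while the loop runs. So there are at most $R$ tests.

*(C1).* Put $e_S=(s^0(S)+\Gamma)/16$. Lemma 5(a) gives $s^j(S)+e_S\ge0$ for all $j\ge1$. Therefore, for each $j\ge1$,
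$$s^+(S)=2e_S+\tfrac78\operatorname{avg}_{j'}s^{j'}(S)\ \ge\ e_S+\frac{s^j(S)+e_S}{2R}\ \ge\ 0.\tag{10}$$
By convexity,
$$V(x^+,\tau^+)\le\tfrac18(d_W+2\Gamma)+\tfrac78(d_W+\Gamma/4)\le d_W+\Gamma/2.$$

*(C2).* Let $\sigma'\ge\Gamma/2$. By (10), a path with $s^+\le\sigma'$ has $s^0\le16\sigma'$ and $s^j\le2R\sigma'$ for all $j\ge1$. Let $\sigma$ be the smallest scale that is at least $16\sigma'$, or the largest scale if there is none. Then $\sigma\le32\sigma'$, and all such paths lie in $G_p(\sigma)$.

Take two paths $S,S'$ of the new subgraph $G_p^+(\sigma')$, and put $u=u_S-u_{S'}$. This subgraph is contained in $G_p(16\sigma')$, so the old (C2) gives $\|u\|\le16\ell\sigma'$. Lemma 5(b) with $\bar s=2R\sigma'$ gives $\|\bar E_ju\|\le64R\ell\sigma'/\rho$. At termination $P^\top P\preceq\sum_j\bar E_j^2+\alpha I$, and hence
$$\|2Pu\|^2\le4\Big(\frac{4096R^3}{\rho^2}+256\alpha\Big)(\ell\sigma')^2=\tfrac34(\ell\sigma')^2.$$

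*(C3).* Let $K^+=\{x\in X:D_W(x)\le d_W+\Gamma\}$ for the final $W$. Every earlier working set $W'$ of the phase satisfies $D_{W'}\le D_W$ and $d_W\le d_{W'}+\Gamma$. So $K^+\subseteq K$, and Lemma 6 applies to $K^+$ at every failure. By (9), $w((PM)^{-\top}K^+)\le2\omega$. The factor 2 in $M^+$ reduces this to $\omega$. □

### 3.5 Approximate Wardrop Equilibrium

**Theorem 2.** *Suppose that the costs are non-decreasing and $L$-Lipschitz, and that each strategy set has at most $2^h$ members. With probability at least $1-\eta$, an ϵ-approximate Wardrop equilibrium can be computed with*
$$(h\sqrt n+h^2)\,\log^{O(1)}N$$
*sweeps and $\mathrm{poly}(n,r,\log N)$ overhead, where $N=4nkL/(\epsilon\underline m\eta)$.*

*Proof.* Take $\Gamma=kL$, $x^0=c(0)$, $\tau_p^0=\min_Sx^0(S)$, and $M=LI$. Let $W$ consist of one best response to $x^0$ per population. This is a $\Gamma$-certificate. Condition (C1) follows from (1). Condition (C2) holds because $L\sqrt{2k}\le\ell kL$. Condition (C3) holds because $M^{-\top}X$ lies in a unit cube, whose width is at most $n\le\omega$.

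By Lemma 7, after $O(\log N)$ phases we hold a $\Gamma$-certificate with
$$\Gamma\le\tfrac\epsilon2\min\{\underline m,\epsilon/(2kL)\}.$$
Condition (C1) gives $d^*-d_W\le\Gamma$. We minimize the potential over the profiles supported on $W$, which is one more master problem. By Lemma 1, the result is an ϵ-approximate Wardrop equilibrium.

Each phase runs Algorithm 1 at most $R+16$ times, so Lemma 5 gives the number of sweeps. The numbers of steps, blocks, and samples are all $\mathrm{poly}(n,r,\log N)$. Each cut (5) is described explicitly by adding the variables $o$ and $\kappa$ for every block. Hence the overhead is as claimed. □

## 4 Conclusion

We showed that sampling from ZDDs allows equilibria to be computed with fewer sweeps than best responses permit. The count is $\tilde O(h\sqrt n+h^2)$ at high accuracy and $\tilde O(h^{2/3}(kL/\epsilon)^{1/3})$ at moderate accuracy. The results are theoretical: the overhead is a large polynomial, so the savings appear only when the ZDDs are much larger than $n$. We leave open whether $o(n)$ sweeps suffice at high accuracy when $h\ge\sqrt n$.

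## Appendix: Proof of Lemma 6

Index the pairs $S,S'\in W_p$, over all $p$, by $j$. Put $f_j=P(u_S-u_{S'})$ and $s_j(z,\tau)=s(S)+s(S')$, and let
$$\mathcal C=\{(z,\tau)\in X\times\mathbb R^r:V(z,\tau)\le d_W+\Gamma/16\}.$$
We maximize $\log\det E$ subject to $E\preceq I$, $(z,\tau)\in\mathcal C$, and $\|Ef_j\|\le s_j(z,\tau)/(2\Lambda)$ for all $j$.

Let $(z^*,\tau^*)$ have value $d_W$ and non-negative slacks on $W$. The pair $(z^*,\tau^*-\frac\Gamma{16}\mathbf 1)\in\mathcal C$, together with a small multiple of $I$, satisfies the other constraints strictly. The feasible pairs form a bounded set. Hence an optimum $(E,z^\circ,\tau^\circ)$ exists, and by Slater's condition it has multipliers $\Pi\succeq0$ and $\nu_j\ge0$. Put
$$U=\sum_{j:f_j\ne0}\nu_j\frac{f_jf_j^\top}{\|Ef_j\|}.$$
The optimality conditions are
$$E^{-1}=\Pi+\tfrac12(EU+UE),\qquad E\Pi=\Pi E=\Pi,\qquad\nu_js_j(z^\circ,\tau^\circ)=2\Lambda\nu_j\|Ef_j\|,$$
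and $(z^\circ,\tau^\circ)$ maximizes $\sum_j\nu_js_j$ over $\mathcal C$.

The first two conditions say that $\Pi+U$ solves the Lyapunov equation $EY+YE=2E^{-1}$, whose unique solution is $Y=E^{-2}$. Consequently,
$$E^{-1}=\Pi+EU,\qquad I=\Pi+EUE.$$
In particular, $\Pi\preceq I$ and $\sum_j\nu_j\|Ef_j\|=\operatorname{tr}(EUE)\le n$. It follows that $\sum_j\nu_js_j\le2\Lambda n$ on $\mathcal C$.

Let $x\in K'$ and $\tau_p=\min_{S\in W_p}x(S)$. The pair $\frac1{32}(x,\tau)+\frac{31}{32}(z^*,\tau^*)$ lies in $\mathcal C$, and $(z^*,\tau^*)$ has non-negative slacks on $W$. So $\sum_j\nu_js_j(x,\tau)\le64\Lambda n$. For $\hat x=(PM)^{-\top}x$, we have $|\hat x\cdot f_j|=|x(S)-x(S')|\le s_j(x,\tau)$. Therefore
$$\begin{aligned}
g\cdot(EPM)^{-\top}x&=g\cdot\Pi\hat x+\sum_{j:f_j\ne0}\nu_j(\hat x\cdot f_j)\frac{g\cdot Ef_j}{\|Ef_j\|}\\
&\le g\cdot\Pi\hat x+64\Lambda n\max_{j:f_j\ne0}\frac{|g\cdot Ef_j|}{\|Ef_j\|},
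\end{aligned}$$
where an empty maximum is zero. Now maximize over $x\in K'$ and take expectations. The first term contributes at most $w((PM)^{-\top}K')$, since $\Pi$ is a contraction. The last maximum is over the absolute values of at most $|W|^2$ standard normal variables, so its mean is at most $\sqrt{2\log(2|W|^2)}$. □
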